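# One Integration by Parts: Dimension-free Risk Bounds for the Exponential Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Liu and Lu showed that the regularized exponential mechanism attains a rank-dependent excess risk in differentially private empirical risk minimization (DP-ERM), for non-smooth convex losses and using only function values. Their analysis integrates a rank-dependent variance estimate over all temperatures. We obtain the risk bound by integrating by parts once and completing a square. The argument gives explicit constants and tolerates larger gradients outside the low-rank subspace, which answers a question they raised. We also prove the privacy and oracle guarantees in full, and correct the printed temperature, which does not give the stated privacy. The only non-elementary result we import is the Prékopa–Leindler inequality, and the risk bound does not need it.

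## 1 Introduction

A randomized algorithm $\mathcal M$ is $(\epsilon,\delta)$-differentially private (DP) [DMNS06] if

$$\Pr[\mathcal M(\mathcal D)\in S]\le e^\epsilon\Pr[\mathcal M(\mathcal D')\in S]+\delta$$

for all events $S$ and all datasets $\mathcal D,\mathcal D'$ that differ in one record. In DP-ERM, such an algorithm receives $\mathcal D=\{z_1,\dots,z_n\}$ and must nearly minimize

$$L(\theta;\mathcal D)=\frac1n\sum_{i=1}^n\ell(\theta;z_i).$$

Its excess risk is the expected gap between the loss of its output and the minimum. For convex Lipschitz losses on $\mathbb R^d$, the worst-case excess risk grows like $\sqrt d$ [BST14]. A *dimension-free* bound replaces $d$ by the number of directions in which the losses vary appreciably.

### 1.1 Unbounded domain

We work on all of $\mathbb R^d$, with the Euclidean norm. There, noise in a direction that the losses ignore costs nothing.

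**Assumption 1.1 (Unconstrained domain with prior knowledge).** A number $C>0$ is known such that $L(\cdot;\mathcal D)$ has a minimizer $\theta^*$ with $\|\theta^*\|\le C$.

This is Assumption 1.2 of Lee, Liu and Lu [LLL24], in the form in which their proof uses it (see Appendix D).

### 1.2 Motivations

The main theorem of [LLL24], their Theorem 2.2, concerns losses whose gradients lie within distance $G_k$ of a $k$-dimensional subspace. If $G_k=0$, the sampling density factors and the problem is $k$-dimensional. All the difficulty comes from $G_k>0$.

Their proof writes the risk as an integral of variances and splits each variance by conditioning. It bounds the pieces using the varentropy inequality for log-concave measures, the Brascamp–Lieb inequality and a Langevin semigroup estimate.

> **Question 1:** *Can the risk be bounded directly, at the one temperature that the mechanism uses?*

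Their conclusion also asks whether the hypothesis on $G_k$ can be relaxed. For private stochastic gradient descent (DP-SGD), polynomial decay of $G_k$ is enough [LLH+22].

> **Question 2:** *Does sampling tolerate the same residual gradients as DP-SGD?*

### 1.3 Our contributions

**Question 1.** It can. Lemma 2.3, whose proof takes a few lines, replaces Lemmas 2.3–2.8 of [LLL24]. We also give short proofs of the privacy and sampling guarantees, which that paper imports from [GLL22]. Table 1 compares the two arguments. The lower bounds in [LLL24] are separate results and are not treated here.

**Question 2.** It does. With a different choice of one matrix, the same lemma gives the DP-SGD risk bound of [LLH+22] using only function values (Corollary 2.5).

| Guarantee | Ingredients in [LLL24] | Ingredients here |
|---|---|---|
| Utility | Integration over temperatures, varentropy, conditional variances, Brascamp–Lieb, Langevin diffusion | One integration by parts |
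| Privacy | Gaussian DP theorem of [GLL22], based on isoperimetry | Gaussian concentration (Lemma B.2) |
| Oracle complexity | Sampler theorem of [GLL22], truncation to a ball | The same two tools |

*Table 1: What each proof uses.*

### 1.4 Related work

Dimension-free bounds begin with [JT14] and were obtained for private gradient methods in [SSTT21, LLH+22]. For the exponential mechanism, we know of no proof other than that of [LLL24].

The closest precedent for our utility argument is the DP-SGD analysis of Li et al. [LLH+22]. They split $\langle\nabla L,\theta-\theta^*\rangle$ across dyadic subspaces and apply Young's inequality with a different weight on each. We borrow that idea, and Corollary 2.5 uses their subspaces and weights. The integration by parts formula is the classical equipartition, or Stein, identity. See [DGP18] for its use in risk bounds for Gibbs distributions. Our contribution is to put the weights inside this identity, so that the distance from the sample to $\theta^*$ never has to be estimated.

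The remaining parts assemble known ideas. Privacy by concentration is due to Minami et al. [MASN16]. The Markov chain and its contraction rate are due to Lee, Shen and Tian [LST21]; see also [CCSW22]. Comparing single losses at two independent proposals comes from Gopi, Lee and Liu [GLL22], who proved the query bound. The clipped Poisson acceptance rule is that of Chen et al. [CCDR26a, CCDR26b].

## 2 Rank-dependent upper bound via integration by parts

We use the low-rank condition of [LLH+22], as adopted in [LLL24].

**Assumption 2.1 (Restricted Lipschitz continuity).** Every $\ell(\cdot;z)$ is convex and $G$-Lipschitz on $\mathbb R^d$. For each $k\in[d]$, some orthogonal projection $P_k$ of rank $k$ satisfies $\|(I-P_k)\nabla\ell(\theta;z)\|\le G_k$ for all $\theta$, all $z$ and all subgradients.

---

**Algorithm 1: The regularized exponential mechanism**

**Inputs:** $\epsilon,\delta,G,C,k$ and the dataset $\mathcal D$.

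1. Set $\displaystyle r=\frac{\sqrt{k\log(1/\delta)}}{n\epsilon},\qquad \mu=\frac{8Gr}{C},\qquad \eta=\frac{k}{4GCr}.$
2. Output $\theta^{app}$ with density proportional to $\exp\big(-\eta(L(\theta;\mathcal D)+\frac\mu2\|\theta\|^2)\big)$.

---

**Theorem 2.2 (Approximate DP).** *Let Assumptions 1.1 and 2.1 hold, let $\epsilon,\delta\in(0,1/2)$, and let $k\in[d]$ satisfy*

$$G_k\le 4k\sqrt{\log(1/\delta)}\cdot\frac{G}{n\epsilon\sqrt d}.\tag{1}$$

*Then Algorithm 1 is $(\epsilon,\delta/2)$-DP, and*

$$\mathbb E[L(\theta^{app};\mathcal D)-L(\theta^*;\mathcal D)]\le 13\,\frac{GC\sqrt{k\log(1/\delta)}}{n\epsilon}.$$

*The same bound, with $14$ in place of $13$, is attained by an $(\epsilon,\delta)$-DP algorithm that queries $O(n^2\epsilon^2\log^2(nd/\delta))$ values $\ell(\theta;z_i)$ in expectation. If $n\epsilon\ge1$, its output is within total variation distance $\delta/6$ of $\theta^{app}$. If $n\epsilon<1$, it outputs $0$.*

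Condition (1) is weaker than the hypothesis $G_k\le G/(n\epsilon\sqrt d)$ of [LLL24]. Our $\mu$ equals theirs, and our $\eta$ is theirs divided by $4\log(1/\delta)$. A correction is necessary: with the printed $\eta$, the risk and query bounds still follow from our proof, but the privacy claim is false (Appendix D).

The risk bound rests on the following lemma. The matrix $A$ appears only in the analysis.

**Lemma 2.3.** *Let $f:\mathbb R^d\to\mathbb R$ be convex and Lipschitz, let $\eta,\mu>0$, and let $\theta$ have density proportional to $\exp(-\eta(f(\theta)+\frac\mu2\|\theta\|^2))$. For every $u\in\mathbb R^d$ and every symmetric matrix $0\prec A\preceq I$,*

$$\mathbb Ef(\theta)-f(u)\le\frac{\operatorname{tr}A}{\eta}+\frac\mu2\|u\|^2+\frac1{2\mu}\mathbb E\big\|A^{-1/2}(I-A)\nabla f(\theta)\big\|^2.$$

The choice $A=I$ gives the familiar bound $d/\eta+\mu\|u\|^2/2$. We instead give weight $1$ to the range of $P_k$ and weight $k/d$ to its complement. The trace falls to at most $2k$, and the last term involves only the residual gradient.

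The oracle bound follows by rescaling the next lemma. Its bound on the expected distance is needed because the loss is unbounded, so total variation alone does not control the risk.

**Lemma 2.4.** *Let $f_1,\dots,f_n$ be convex and $B$-Lipschitz on $\mathbb R^d$, with $B\ge1$. Let $f$ be their average, and let $\pi\propto\exp(-f(x)-\|x\|^2/2)$. For $\beta\in(0,1/2)$, an expected $O(B^2\log^2(Bd/\beta))$ evaluations of the $f_i$ suffice to produce a point $\hat x$ that can be coupled with $x\sim\pi$ so that*

$$\Pr[\hat x\ne x]\le\beta\qquad\text{and}\qquad\mathbb E\|\hat x-x\|\le\beta.$$

Finally, using more than two weights in Lemma 2.3 removes condition (1). Put $P_j=I$ and $G_j=0$ for $j\ge d$, and define

$$H_k^2=\sum_{s\ge1}s^22^sG_{2^{s-1}k}^2.$$

**Corollary 2.5.** *Let Assumptions 1.1 and 2.1 hold, let $\epsilon,\delta\in(0,1/2)$, and take any $k\in[d]$. Multiply both $\eta$ and $\mu$ in Algorithm 1 by $1+H_k/(Gr)$. Then the privacy and query bounds of Theorem 2.2 hold, with excess risk*

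$$O\Big(\frac{GC\sqrt{k\log(1/\delta)}}{n\epsilon}+CH_k\Big).$$

This matches Theorem 3.3 of [LLH+22]. For example, if $G_j\le Gj^{-c}$ for all $j$ with $c>1/2$, then $H_k=O_c(Gk^{-c})$, and neither the hypothesis nor the risk depends on $d$. The proofs are in Appendix C.

## A Conclusion and limitation

The dimension enters the usual risk bound for the exponential mechanism as the trace of the identity matrix. The regularizer, already present for privacy, lets us replace the identity by a matrix of small trace. The argument depends on convexity and on Euclidean geometry, and we do not claim that the term $CH_k$ is optimal.

## B Preliminary

Lipschitz functions are differentiable almost everywhere, and all gradients below are taken in this sense. We write $a\lesssim b$ for $a=O(b)$ with an absolute constant.

**Lemma B.1 (Integration by parts).** *Let $V$ be a Lipschitz function plus a positive multiple of $\|\theta\|^2$, and let $\theta$ have density proportional to $e^{-V}$. For every $d\times d$ matrix $A$ and every vector $u$,*

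$$\mathbb E\langle\nabla V(\theta),A(\theta-u)\rangle=\operatorname{tr}A.$$

*Proof.* The field $F=e^{-V}A(\theta-u)$ is locally Lipschitz, and it and its partial derivatives have Gaussian decay. Integrating $\partial_jF_j$ first in the $j$th coordinate shows that $\int\operatorname{div}F=0$. The claim follows because $\operatorname{div}F=(\operatorname{tr}A-\langle\nabla V,A(\theta-u)\rangle)e^{-V}$. ∎

The next lemma is classical and is used only for privacy and sampling. We recall the proof from [Mau91, BL00], which needs no smoothness. It uses the Prékopa–Leindler inequality: if $0<s<1$ and nonnegative measurable functions satisfy $a(x)^{1-s}b(y)^s\le p((1-s)x+sy)$ for all $x,y\in\mathbb R^d$, then $(\int a)^{1-s}(\int b)^s\le\int p$.

**Lemma B.2 (Gaussian concentration).** *Let $p\propto e^{-V}$ be a probability density, where $V:\mathbb R^d\to\mathbb R$ is $\alpha$-strongly convex. Let $g$ be $M$-Lipschitz, and put $\sigma^2=M^2/\alpha$. Then*

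$$\mathbb E_pe^{\lambda(g-\mathbb E_pg)}\le e^{\lambda^2\sigma^2/2}\qquad\text{for all }\lambda\in\mathbb R.$$

*Consequently, $\operatorname{Var}_pg\le\sigma^2$ and $\Pr_p[g-\mathbb E_pg>v]\le e^{-v^2/(2\sigma^2)}$ for $v\ge0$.*

*Proof.* We may assume that $\lambda=1$ and $\mathbb E_pg=0$. Take $a=pe^{-sg}$ and $b=pe^{(1-s)(g-\sigma^2/2)}$. Since $g(y)-g(x)-\sigma^2/2\le\frac\alpha2\|x-y\|^2$, strong convexity gives

$$a(x)^{1-s}b(y)^s\le p(x)^{1-s}p(y)^se^{s(1-s)\alpha\|x-y\|^2/2}\le p((1-s)x+sy).$$

Jensen's inequality gives $\int a\ge1$, so $\int b\le1$. Now let $s\to0$. The two consequences follow from expansion at $\lambda=0$ and from Markov's inequality. ∎

## C Omitted proofs for Section 2

### C.1 Proof of Lemma 2.3

Put $w=\theta-u$ and $g=\nabla f(\theta)$. By convexity,

$$f(\theta)-f(u)\le\langle g,w\rangle=\langle g+\mu\theta,Aw\rangle+\langle(I-A)g,w\rangle-\mu\langle\theta,Aw\rangle.$$

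The first term on the right has mean $\operatorname{tr}A/\eta$, by Lemma B.1. The other two satisfy

$$\begin{aligned}
\langle(I-A)g,w\rangle&\le\frac1{2\mu}\|A^{-1/2}(I-A)g\|^2+\frac\mu2\langle w,Aw\rangle,\\
-\mu\langle\theta,Aw\rangle&=\frac\mu2\big(\langle u,Au\rangle-\langle\theta,A\theta\rangle-\langle w,Aw\rangle\big)\le\frac\mu2\|u\|^2-\frac\mu2\langle w,Aw\rangle.
\end{aligned}$$

Adding these cancels $\langle w,Aw\rangle$. Taking expectations gives the lemma. ∎

### C.2 Proof of Theorem 2.2

Write $\Lambda=\log(1/\delta)>\log2$. The parameters satisfy

$$\frac\eta\mu=\frac{n^2\epsilon^2}{32G^2\Lambda},\qquad\eta\mu=\frac{2k}{C^2}.\tag{2}$$

**Privacy guarantee.** Let $p,p'$ be the output densities on neighboring datasets $\mathcal D,\mathcal D'$. Put $g=\eta(L(\cdot;\mathcal D')-L(\cdot;\mathcal D))$, which is $(2\eta G/n)$-Lipschitz. Lemma B.2 applies to $p$ and $g$ with $\alpha=\eta\mu$, and (2) gives $\sigma^2=\epsilon^2/(8\Lambda)\le\epsilon/2$. Hence

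$$\log\frac p{p'}=g+\log\mathbb E_pe^{-g}\le g-\mathbb E_pg+\frac\epsilon4.$$

By the tail bound in the same lemma,

$$\Pr_p[p>e^\epsilon p']\le\exp\Big(-\frac{(3\epsilon/4)^2}{2\sigma^2}\Big)=\delta^{9/4}\le\frac\delta2.$$

Thus $p(S)\le e^\epsilon p'(S)+\delta/2$ for every event $S$.

**Utility guarantee.** Apply Lemma 2.3 with $f=L(\cdot;\mathcal D)$, $u=\theta^*$ and

$$A=P_k+\frac kd(I-P_k).$$

Then $\operatorname{tr}A\le2k$. By Assumption 2.1 and (1),

$$\|A^{-1/2}(I-A)\nabla f\|^2\le\frac dkG_k^2\le16G^2r^2.$$

The excess risk is therefore at most

$$\frac{2k}\eta+\frac{\mu C^2}2+\frac{16G^2r^2}{2\mu}=(8+4+1)\,GCr.$$

**Oracle complexity.** If $n\epsilon<1$, then $r>1/2$. The output $0$ is private, uses no queries, and has excess risk at most $GC\le2GCr$.

Otherwise, substitute $x=\sqrt{\eta\mu}\,\theta$ and $f_i(x)=\eta\,\ell(x/\sqrt{\eta\mu};z_i)$. The density of Algorithm 1 becomes the density $\pi$ of Lemma 2.4. By (2), each $f_i$ has Lipschitz constant at most $G\sqrt{\eta/\mu}\le n\epsilon$. Apply the lemma with $B=n\epsilon$ and $\beta=\delta/(6n)$, and output $\hat x/\sqrt{\eta\mu}$.

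This takes $O(n^2\epsilon^2\log^2(nd/\delta))$ queries in expectation. The additive privacy parameter increases by at most $(1+e^\epsilon)\beta\le\delta/2$. The risk increases by at most $G\beta/\sqrt{\eta\mu}\le GC\beta\le GCr$. ∎

### C.3 Proof of Lemma 2.4

Let $t=c\log(Bd/\beta)\ge1$, where $c$ is a large absolute constant. Set

$$h=\frac1{2tB^2},\qquad T=1+\lceil2t/h\rceil\lesssim t^2B^2.$$

If $x\sim\pi$ and $y\sim\mathcal N(x,hI)$, then the law of $x$ given $y$ is

$$\pi_y\propto e^{-f}\gamma_y,\qquad\text{where}\quad\gamma_y=\mathcal N\Big(\frac y{1+h},\frac h{1+h}I\Big).$$

The *ideal chain* moves from $x$ by drawing $y\sim\mathcal N(x,hI)$ and then a point from $\pi_y$. It leaves $\pi$ invariant. Algorithm 2 approximates the second draw. Below, $[\,\cdot\,]$ denotes clipping to $[-1,1]$.

---

**Algorithm 2: Sampling with function values**

Start at $x_0=0$. For $j=1,\dots,T$:

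1. Draw $y\sim\mathcal N(x_{j-1},hI)$.
2. Independently draw $x,x'\sim\gamma_y$ and $N\sim\mathrm{Poisson}(2)$.
3. Toss $N$ coins. For each, pick a fresh uniform index $i$ and use heads probability $\frac12(1+[f_i(x')-f_i(x)])$.
4. If no coin shows tails, set $x_j=x$. Otherwise return to step 2.

**Output:** $\hat x=x_T$.

---

**The ideal chain mixes.** Let $K$ be its transition operator, and let $\varphi$ be bounded and $M$-Lipschitz. The derivative of $y\mapsto\mathbb E_{\pi_y}\varphi$ along a unit vector $v$ is

$$\frac1h\operatorname{Cov}_{\pi_y}(\varphi(x),\langle v,x\rangle)\le\frac M{1+h},$$

by Cauchy–Schwarz and Lemma B.2 with $\alpha=(1+h)/h$. Gaussian averaging preserves this bound, so $K\varphi$ is $M/(1+h)$-Lipschitz.

For any event $S$, the function $K\mathbf 1_S$ is the convolution of a $[0,1]$-valued function with $\mathcal N(0,hI)$, so it is $h^{-1/2}$-Lipschitz. Since $\log(1+h)\ge h/2$, it follows that $K^T\mathbf 1_S$ is $h^{-1/2}e^{-t}$-Lipschitz. Its mean under $\pi$ is $\pi(S)$. With $m^2=\mathbb E_\pi\|x\|^2$, we obtain

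$$|K^T\mathbf 1_S(0)-\pi(S)|\le mh^{-1/2}e^{-t}.\tag{3}$$

Lemma B.1 gives $m^2=d-\mathbb E_\pi\langle\nabla f,x\rangle\le d+Bm$, so $m\le B+\sqrt d$.

**Each step is cheap.** Fix $y$ and put $\Delta_i=f_i(x')-f_i(x)$. Let $\Delta$ be the average of the $\Delta_i$, and let $\bar\Delta$ be the average of the $[\Delta_i]$. Given $x,x'$, a trial succeeds with probability

$$\mathbb E\Big(\frac{1+\bar\Delta}2\Big)^N=e^{\bar\Delta-1}\ge e^{-2}.$$

A trial uses $2N$ evaluations. By Wald's identity, the whole algorithm uses at most $4e^2T\lesssim t^2B^2$ evaluations in expectation.

**Each step is accurate.** The accepted pair has law $\gamma_y\otimes\gamma_y$ reweighted by $e^{\bar\Delta}$. With the weight $e^\Delta=e^{-f(x)}e^{f(x')}$ instead, $x$ would have law exactly $\pi_y$. The total variation distance between these two laws is at most $\mathbb E|e^\Delta-e^{\bar\Delta}|/\mathbb Ee^\Delta$, and $\mathbb Ee^\Delta\ge1$ by Jensen's inequality. Using $\bar\Delta\le1$, convexity of the exponential, and $t\ge1$,

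$$|e^\Delta-e^{\bar\Delta}|\le e\big(e^{|\Delta-\bar\Delta|}-1\big)\le\frac en\sum_i\big(e^{(|\Delta_i|-1)_+}-1\big)\le\frac en\sum_ie^{t(|\Delta_i|-1)}.$$

Lemma B.2, applied to $x$ and $x'$ separately, gives $\mathbb Ee^{\pm t\Delta_i}\le e^{t^2B^2h}=e^{t/2}$. So each step has error at most $2e\cdot e^{-t/2}$. Summing over the steps and adding (3), the total variation distance $\tau$ between the law of $\hat x$ and $\pi$ satisfies

$$\tau\le6Te^{-t/2}+mh^{-1/2}e^{-t}\lesssim t^2B^2\sqrt d\,e^{-t/2}.$$

**The coupling.** Given $y$, the density of $x_j$ is at most $e^2\gamma_y$. By the triangle inequality in $L^2$, each step therefore increases $(\mathbb E\|x_j\|^2)^{1/2}$ by at most $(1+e)\sqrt{hd}\le4\sqrt d$. Couple $\hat x$ with $x\sim\pi$ so that $\Pr[\hat x\ne x]=\tau$. By Cauchy–Schwarz,

$$\mathbb E\|\hat x-x\|\le\sqrt\tau\,(4T\sqrt d+m)\lesssim t^3B^3d\,e^{-t/4}.$$

Both this quantity and $\tau$ are at most $\beta$ once $c$ is large enough. ∎

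### C.4 Proof of Corollary 2.5

Let $W_s$ be the sum of the ranges of $P_k,P_{2k},\dots,P_{2^sk}$. For $s\ge1$, let $Q_s$ be the orthogonal projection onto $W_s\cap W_{s-1}^\perp$. Then $Q_s$ has rank at most $2^sk$, and $\|Q_s\nabla L\|\le G_{2^{s-1}k}$. Take

$$A=P_k+\sum_{s\ge1}s^{-2}2^{-s}Q_s.$$

This gives $\operatorname{tr}A\le3k$ and $\|A^{-1/2}(I-A)\nabla L\|^2\le H_k^2$. Now $\mu=8(Gr+H_k)/C$ and $\eta\ge k/(4GCr)$, so Lemma 2.3 bounds the excess risk by $16GCr+5CH_k$.

The ratio $\eta/\mu$ is unchanged and the product $\eta\mu$ has not decreased. The privacy and oracle arguments of Section C.2 therefore still apply. ∎

## D Remarks on the original statement

Nothing in this section is needed for the proofs above.

**The temperature.** Theorem 2.2 of [LLL24] prints $\eta_0=n\epsilon\sqrt{k\Lambda}/(GC)=4\Lambda\eta$, where $\Lambda=\log(1/\delta)$, with the same $\mu$ as ours. Since $\eta_0\ge\eta$ and $G\sqrt{\eta_0/\mu}\le n\epsilon$, our risk and query bounds hold for $\eta_0$ too.

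Privacy, however, fails. Take $d=k=1$, $n$ odd, and $\ell(\theta;z)=G|\theta-z|$ with $z=\pm C$. Let $\mathcal D$ contain $(n+1)/2$ copies of $C$, so that $\mathcal D'=-\mathcal D$ is a neighbor after reordering. Then $L(\theta;\mathcal D)\ge GC-G\theta/n$, with equality on $[-C,C]$.

Put $x=\sqrt{8\Lambda}\,\theta/C$ and $b=\epsilon/\sqrt8$. On $|x|\le\sqrt{8\Lambda}$, the two output densities are

$$p(x)=Z^{-1}e^{bx-x^2/2},\qquad p'(x)=p(-x),\qquad\text{where } Z\le\sqrt{2\pi}\,e^{b^2/2}\le3.$$

For $\Lambda\ge9/8$ and $S=[2,3]$, this gives

$$p(S)-e^\epsilon p'(S)\ge\tfrac13e^{-9/2}\big(1-e^{-(\sqrt2-1)\epsilon}\big).$$

The right side is positive and independent of $n$ and $\delta$, so it exceeds $\delta$ when $\delta$ is small.

**The radius.** Assumption 1.2 of [LLL24] is worded for individual losses, while their proof applies it to the empirical loss. The latter reading is the one required. The two losses $|\theta_1\mp(1+a\theta_2)|$ each have a minimizer of norm $1$. Their average is $\max\{|\theta_1|,|1+a\theta_2|\}$, which has minimum $0$ for every $a>0$. On a dataset split evenly between them, the mechanism has excess risk at least $1-a\,\mathbb E|\theta_2|$. For every fixed even $n$, this lower bound tends to $1$ as $a\to0$.
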